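# A Short Proof of the Crossing Swords Guarantee for Piecewise Linear Interpolations of Variable Products

Claude

*Autonomous unpublished manuscript*

## Abstract

Bärmann, Burlacu, Hager and Kutzer introduced the *crossing swords* scheme for interpolating $xy$ over a box with error at most $\varepsilon$. For the unit box, they proved that it uses at most $\sqrt5/2+4\sqrt5\,\varepsilon$ times the minimum number of triangles. If $\varepsilon=1/(16i)$ for a positive integer $i$, the factor is $\sqrt5/2$, and the scheme is optimal among triangulations in which every triangle has an axis-parallel edge. We give a short, self-contained proof of all three statements. The key estimate is the sharp bound on the area of a triangle with a given error, which earlier proofs obtain by solving a nonconvex optimization problem. We show that, for a suitable labeling of the vertices, it follows by bounding the two terms of a classical identity separately.

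**Keywords** Bilinear functions · Piecewise linear interpolation · Triangulations · Approximation guarantee

**Mathematics Subject Classification** 41A05 · 90C20 · 90C59

## 1 Introduction

Let $F(x,y)=xy$, and let $D\subset\mathbb R^2$ be an axis-parallel box. Interpolating $F$ at the vertices of a triangulation of $D$ gives a piecewise linear (pwl.) function. The task is to keep this function within $\varepsilon$ of $F$ with as few triangles as possible. The main result of Bärmann, Burlacu, Hager and Kutzer [3, Theorems 3.12–3.14] bounds how far their crossing swords scheme can be from this minimum.

**Contribution.** We reprove this result for the same algorithm and with the same constants, without relying on any cited statement. There are two simplifications.

For the lower bound, we assign to each edge the product of its two coordinate differences. We then compute the area of a triangle from the vertex opposite the edge with the *median* product. No maximization is needed, and the constant $5$ appears as $1+4$.

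For the upper bound, we draw the four building blocks of the scheme on boxes where the largest absolute edge product is visibly $1$. A single scaling argument then gives the exact error for every number of triangles.

We also show by an example that the factor $\sqrt5/2$ does not extend to all $\varepsilon$.

**Literature Review.** The algorithm, its blocks and the use of scaling come from [3]. The formula for the error on a triangle and the area bound $2\sqrt5\,\varepsilon$ are due to Pottmann et al. [7], and [3] quotes both without proof. The resulting bound on the number of triangles appears in [1, Sect. 4] and [2]. For triangles with an axis-parallel edge, the area bound $4\varepsilon$ can be found in [1, Sect. 3.1], [6] and [3, Lemma 3.6].

Closest to our work are two later proofs of the bound $2\sqrt5\,\varepsilon$. Atariah, Rote and Wintraecken [1] determine a largest triangle by perturbation and normalization. Burlacu, Hager and Hildebrand [4] recover the bound from a more general optimization problem in the edge products, and we adopt this term from them. The identity (2) that we use is classical. It is Heron's formula for the quadratic form $xy$, and it amounts to expressing the discriminant of a binary form through its values at $u$, $v$ and $u-v$; cf. [5]. Our contribution lies in the median labeling and the normalization of the blocks.

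**Structure.** Sect. 2 fixes the notation. Sect. 3 contains the proof, with the lower bound in Sect. 3.1 and the algorithm and main theorem in Sect. 3.2. Sect. 3.3 compares the argument with earlier ones, and Sect. 4 concludes.

## 2 Triangulations and Interpolation Errors

Boxes are axis-parallel, and all boxes and triangles have positive area. We write $A(P)$ for the area of $P$.

**Definition 2.1** A *triangulation* of a box $D$ is a finite set $\mathcal T$ of triangles with disjoint interiors and union $D$. It is *conforming* if any two of its triangles meet in a common edge, in a common vertex or not at all.

**Definition 2.2** For a triangle $T$, let $f_T$ be the affine function that agrees with $F$ at the vertices of $T$. The *errors* of $T$ and of a triangulation $\mathcal T$ are
$$\operatorname{err}(T):=\max_T|f_T-F|,\qquad \operatorname{err}(\mathcal T):=\max_{T\in\mathcal T}\operatorname{err}(T).$$
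If $\operatorname{err}(\mathcal T)\le\varepsilon$, then $\mathcal T$ is an *$\varepsilon$-triangulation*. The least number of triangles in an $\varepsilon$-triangulation of $D$ is denoted by $\mathrm{OPT}=\mathrm{OPT}(D,\varepsilon)$.

In [3], the minimum is taken over conforming triangulations only. It is then at least as large, so our guarantees also hold under that convention.

**Definition 2.3** The *edge product* of a segment with endpoints $p$ and $q$ is $F(q-p)$.

The edge product does not depend on the order of $p$ and $q$. It vanishes exactly for axis-parallel segments.

## 3 The Approximation Guarantee Over Box Domains

The following problem is posed in [3].

**Problem 1** *For a box $D$ and $\varepsilon>0$, construct an $\varepsilon$-triangulation of $D$ with as few triangles as possible.*

We first express the error through edge products.

**Lemma 3.1** (Error of a triangle; cf. [1, 7]) *If the edge products of a triangle $T$ are $a,b,c$, then $\operatorname{err}(T)=\frac14\max\{|a|,|b|,|c|\}$.*

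**Proof** The function $f_T-F$ is affine on every horizontal chord of $T$, so $|f_T-F|$ attains its maximum on the boundary of $T$. Along an edge from $p$ to $q$, we have
$$(f_T-F)\bigl(p+s(q-p)\bigr)=s(1-s)\,F(q-p),\qquad 0\le s\le1. \tag{1}$$
Indeed, both sides are polynomials of degree at most two in $s$, vanish at $0$ and $1$, and have the same coefficient of $s^2$. The maximum of $s(1-s)$ is $\frac14$. $\square$

### 3.1 A Lower Bound from the Median Edge Product

**Lemma 3.2** (Area of a triangle) *Every triangle $T$ satisfies $A(T)\le2\sqrt5\,\operatorname{err}(T)$. If $T$ has an axis-parallel edge, then $A(T)\le4\operatorname{err}(T)$.*

**Proof** Let $u=(u_1,u_2)$ and $v=(v_1,v_2)$ be the edge vectors leaving a vertex of $T$. By Lemma 3.1, the edge products
$$a=u_1u_2,\qquad b=v_1v_2,\qquad c=(u_1-v_1)(u_2-v_2)$$
lie in $[-M,M]$, where $M:=4\operatorname{err}(T)$. Since $u_1v_2+u_2v_1=a+b-c$, we have
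$$4A(T)^2=(u_1v_2-u_2v_1)^2=(a+b-c)^2-4ab. \tag{2}$$

Choose the vertex so that $c$, the product of the opposite edge, lies between $a$ and $b$. Then $a+b-c$ also lies between $a$ and $b$. Hence
$$4A(T)^2\le M^2+4M^2=5M^2,$$
which is the first claim.

If $T$ has an axis-parallel edge, choose the labels instead so that this edge is $u$. Then $a=0$, and (2) gives $2A(T)=|b-c|\le2M$. $\square$

Summing the areas of all triangles gives the lower bound.

**Corollary 3.3** (Lower bound) *An $\varepsilon$-triangulation of $D$ has at least $A(D)/(2\sqrt5\,\varepsilon)$ triangles. If each of them has an axis-parallel edge, it has at least $A(D)/(4\varepsilon)$ triangles.*

### 3.2 Crossing Swords: Construction and Guarantee

**The building blocks.** Let $\varphi=(1+\sqrt5)/2$, so that $\varphi-\varphi^{-1}=1$ and $\varphi+\varphi^{-1}=\sqrt5$. For $k=2,3,4,5$, the block $\mathcal B_k$ is the following conforming triangulation, with $k$ triangles, of the box $R_k$ in Table 1.

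- For $k\le4$, join the origin to the corners of $R_k$.
- For $k=5$, first cut off the lower right corner of $R_5$ along the segment from $(1,-1)$ to $(\varphi,\varphi^{-1})$. Then join the origin to the corners of the remaining quadrilateral.

**Table 1** The four blocks. The last vector for $k=5$ belongs to the cut.

| $k$ | $R_k$ | $A(R_k)$ | Vectors of the edges that are not axis-parallel |
|---|---|---|---|
| 2 | $[-1,0]\times[-1,0]$ | $1$ | $(-1,-1)$ |
| 3 | $[-1,1]\times[-1,0]$ | $2$ | $(\pm1,-1)$ |
| 4 | $[-1,1]\times[-1,1]$ | $4$ | $(\pm1,-1),\ (\pm1,1)$ |
| 5 | $[-1,\varphi]\times[-1,\varphi^{-1}]$ | $2+\sqrt5$ | $(\pm1,-1),\ (-1,\varphi^{-1}),\ (\varphi,\varphi^{-1}),\ (\varphi^{-1},\varphi)$ |

The table shows that the largest absolute edge product in each block is $1$. It also shows that $A(R_k)\ge k-1$ for all $k$, and that $A(R_4)=4$.

Rescaled to the unit box, these are the blocks $\mathcal T_k^*$ of [3], up to symmetries of the square, which preserve absolute edge products. In particular, the nodes $(0,0)$ and $(1,-1)$ of $\mathcal B_5$ become $\bigl(\frac{3-\sqrt5}2,\frac{\sqrt5-1}2\bigr)$ and $(3-\sqrt5,0)$, matching the values in [3, Proposition 3.9]. The four branches of [3, Algorithm 1] can now be written as one, which also covers $N=2,3$.

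---

**Algorithm 1:** Crossing swords [3]

**Input:** A box $D$ and an integer $N\ge2$.

**Output:** A triangulation $\mathcal T_N$ of $D$ with $N$ triangles.

1. Write $N=4m+k$ with an integer $m\ge0$ and $k\in\{2,3,4,5\}$. Set $C_N:=4m+A(R_k)$ and $h:=A(D)/C_N$.
2. Partition $D$ into $m$ boxes of area $4h$ and one box of area $A(R_k)\,h$, for example into vertical strips.
3. Map $\mathcal B_4$ onto each of the first $m$ boxes, and $\mathcal B_k$ onto the last, by scaling the two axes and translating. Return all resulting triangles.

---

**Lemma 3.4** (Error of crossing swords) *For every partition in Step 2, we have*
$$\operatorname{err}(\mathcal T_N)=\frac{A(D)}{4C_N}.$$
*Moreover, $C_N\ge N-1$ for all $N$, and $C_N=N$ if $4$ divides $N$.*

**Proof** Scaling the axes by $\alpha,\beta>0$ multiplies both areas and edge products by $\alpha\beta$, and translations change neither. Every map in Step 3 multiplies areas by $h$. Hence the largest absolute edge product in $\mathcal T_N$ is $h$, and Lemma 3.1 gives the error $h/4$. The claims on $C_N$ follow from $A(R_k)\ge k-1$ and $A(R_4)=4$. $\square$

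**Remark 3.5** With vertical strips, $\mathcal T_N$ is conforming, because each vertical side of a block is a single edge. Other partitions may put a vertex of one block inside an edge of another. The functions $f_T$ still form a continuous interpolation, since by (1) they equal $F$ on the boundary of each block.

We can now prove the main result. For $D=[0,1]^2$, its three parts give Theorems 3.12, 3.13 and 3.14 of [3].

**Theorem 3.6** (Crossing swords guarantee) *Let $D$ be a box, let $\varepsilon>0$, and set $t:=A(D)/(4\varepsilon)$.*

1. *For $N=\lceil t\rceil+1$, Algorithm 1 returns an $\varepsilon$-triangulation, and*
$$N\le\Bigl(\frac{\sqrt5}2+\frac{4\sqrt5\,\varepsilon}{A(D)}\Bigr)\mathrm{OPT}.$$
2. *If $\varepsilon=A(D)/(16i)$ for a positive integer $i$, then for $N=t=4i$ it returns an $\varepsilon$-triangulation, and $N\le\frac{\sqrt5}2\,\mathrm{OPT}$.*
3. *The triangulation in part 2 has the fewest triangles among all $\varepsilon$-triangulations of $D$ in which every triangle has an axis-parallel edge.*

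**Proof** For both choices of $N$, Lemma 3.4 gives $C_N\ge t$ and thus $\operatorname{err}(\mathcal T_N)\le\varepsilon$. Corollary 3.3 gives $t\le\frac{\sqrt5}2\,\mathrm{OPT}$, which proves part 2. Part 1 follows from
$$\lceil t\rceil+1\le\Bigl(1+\frac2t\Bigr)t\le\Bigl(\frac{\sqrt5}2+\frac{\sqrt5}{t}\Bigr)\mathrm{OPT}.$$
For part 3, note that $\mathcal T_{4i}$ consists of copies of $\mathcal B_4$, so each of its triangles has an axis-parallel edge. By Corollary 3.3, every $\varepsilon$-triangulation with this property has at least $t=4i$ triangles. $\square$

The concluding section of [3] mentions the factor $\sqrt5/2$ for every $\varepsilon>0$, which is more than the theorems there assert. That unrestricted statement fails, even for the best choice of $N$.

**Remark 3.7** (A restriction on $\varepsilon$ is necessary) Widen $R_5$ to $D=[-1,\sqrt5]\times[-1,\varphi^{-1}]$, which has area $3+\sqrt5>5$. Keep the four triangles of $\mathcal B_5$ at the origin. Split the remaining trapezoid along the segment from $(\varphi,\varphi^{-1})$ to $(\sqrt5,-1)$, whose vector is $(\varphi^{-1},-\varphi)$. This gives a conforming triangulation with six triangles, and its error is $\frac14$ by Lemma 3.1.

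Since $C_N\le5$ for $N\le6$, Lemma 3.4 shows that Algorithm 1 needs at least seven triangles for this accuracy. The ratio is therefore at least $7/6>\sqrt5/2$. On the unit box, the example corresponds to $\varepsilon=(3-\sqrt5)/16$.

### 3.3 Comparison with Earlier Proofs

**The lower bound.** The argument in [3] imports the area bound $2\sqrt5\,\varepsilon$, so the relevant comparison is with the proofs of that bound.

The proof in [1, Sect. 3.1] starts from a triangle of maximum area and shows, by moving a vertex along a tangent of a hyperbola, that all three edge constraints are tight. It then sorts the edges by sign, makes the triangle symmetric by a map $(x,y)\mapsto(\lambda x,y/\lambda)$, and solves a quartic equation. Lemma 3.2 needs none of these steps, nor the existence of a largest triangle.

The method of [4], as outlined in Sect. 1 of that paper, optimizes over a box of edge products using separate convexity, symmetry and an algebraic certificate. It also covers approximations that do not interpolate, which ours does not. Reduced to interpolation, this approach would maximize the right-hand side of (2) over $[-M,M]^3$ by checking convexity in each variable and comparing the values at the vertices. That is the shortest alternative we know. The median labeling removes both the convexity argument and the comparison of cases.

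**The upper bound.** In [3], the blocks are derived from Euler relations and small linear and quadratic programs. The problem is reduced to the unit box by a separate lemma, and the error of the scheme is computed for each residue of $N$ modulo $4$. Here Table 1 and Lemma 3.4 suffice. The programs in [3] also address whether the blocks are themselves optimal. The guarantee does not depend on this question, and we do not treat it.

## 4 Conclusion

The crossing swords guarantee follows from comparing areas with edge products. If all edge products lie in $[-M,M]$, then no triangle has area above $\frac{\sqrt5}2M$, while the triangles of a scaled block $\mathcal B_4$ reach area $M$. The quotient is the approximation factor, and the additional term for general $\varepsilon$ accounts for fewer than two extra triangles. The exact value of $\mathrm{OPT}(D,\varepsilon)$ for general $\varepsilon$ is not determined by this argument.
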